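# Near-Minimax Regret for Every Stochastic Feedback Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with a stochastic feedback graph, playing action $i$ reveals the loss of action $j$ with an unknown probability $G_{ij}$. For adversarial losses, the sharpest known bounds either (i) round all edge probabilities to one threshold, which can lose a polynomial factor in the number $K$ of actions, or (ii) require the whole graph to be shown after each round. We give an explicit quantity $\Phi$ that equals the minimax regret of a learner who knows the graph distribution, up to one logarithmic factor, for every distribution and every horizon $T$. We then present Fade-Hedge, an algorithm that knows nothing about the distribution and sees only the revealed losses. It replaces importance weights by the most recent observation of each action, faded over time. Against an adaptive adversary, its regret is $O\big((\Phi+K\Phi^3/T^2)\log(KT/\delta)\big)$ with probability $1-\delta$. It is therefore near-optimal for each individual distribution with $\Phi\le T/\sqrt K$, and we show that the second term cannot be removed. The results allow correlated edges and missing self-loops.

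## 1 Introduction

A feedback graph specifies which losses a learner observes after playing an action (Mannor and Shamir, 2011). Experts, bandits and apple tasting are special cases. For a fixed graph and a long horizon, the minimax regret grows as $\sqrt T$, $T^{2/3}$ or $T$, according to whether the graph is strongly observable, weakly observable or unobservable (Alon et al., 2015).

Feedback is often unreliable, and the learner may not know how unreliable it is. This is modeled by a *stochastic* feedback graph, drawn afresh in each round from an unknown law with edge probabilities $G_{ij}$. The learner sees only the losses revealed by its own action. To our knowledge, the best guarantee for adversarial losses is due to Esposito et al. (2022). For independent edges and an oblivious adversary, they obtain expected regret

$$
\widetilde O\Big(\min\Big\{\min_\varepsilon\sqrt{\alpha_\varepsilon T/\varepsilon},\ \min_\varepsilon (d_\varepsilon/\varepsilon)^{1/3}T^{2/3}\Big\}\Big). \tag{1}
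$$

Here $\alpha_\varepsilon$ and $d_\varepsilon$ are the independence number and weak domination number of the graph $\{(i,j):G_{ij}\ge\varepsilon\}$. The two inner minima range over thresholds at which this graph is strongly and weakly observable, respectively.

Two questions have remained open:

1. What is the minimax regret of a *given* graph law? Bound (1) is tight for the worst law with given parameters. However, it discards edges below $\varepsilon$ and treats all others as equally weak.
2. Can that regret be achieved from the revealed losses alone? Esposito et al. improve on (1) when the entire graph is shown after each round. Without this feedback, the observation probabilities needed for importance weighting are hard to estimate.

We answer both. Our estimator reuses each observed loss until that action is observed again. An action observed with probability $P$ waits about $1/P$ rounds, so the waiting time supplies the missing importance weight. The probability $P$ changes as the learner adapts, but slowly fading the stored value absorbs the resulting error. For exploration we use a proportionally fair distribution, which needs only a crude estimate of the large entries of $G$. Our contributions are the following.

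1. We define a quantity $\Phi$ such that the minimax regret under any known law lies between $\Phi/64$ and $O(\Phi\log(KT))$, at every horizon.
2. Without knowing the law, Fade-Hedge has high-probability regret $O(\Phi^+\log(KT/\delta))$ against adaptive adversaries, where $\Phi^+=\Phi$ whenever $\Phi\le T/\sqrt K$. On some laws this improves (1) from $\widetilde O(\sqrt{KT})$ to $\widetilde O(K^{1/4}\sqrt T)$ (Appendix A).
3. We show that $\Phi^+$ cannot be replaced by $\Phi$ in general. The largest multiplicative cost of not knowing the law is $\widetilde\Theta(K^{1/3})$.

**Related Work.** Kocák and Carpentier (2023) characterize the minimax regret at all horizons, up to logarithms, for known deterministic graphs with self-loops. Their exploration distribution, like ours, depends on the current weights. Foster et al. (2022) give general variational bounds for adversarial decision making with a specified model class.

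Alon et al. (2017) and Kocák et al. (2016) study Erdős–Rényi graphs whose off-diagonal edges share one probability, which the latter allow to vary with time. Li et al. (2020) and Zhang et al. (2024) treat general edge probabilities with stochastic or realizable losses. Cohen et al. (2016) show that when an adversary chooses both the losses and the hidden graphs, regret $\Omega(\sqrt{KT})$ is unavoidable even at constant independence number.

Holding the last observation is the "counting asleep times" estimator of Neu and Valko (2014), in which the waiting times have a fixed law that the learner does not influence. Schneider and Zimmert (2023) handle unknown, policy-dependent observation probabilities in cross-learning by freezing the policy over epochs. Our fading plays the role of implicit exploration (Kocák et al., 2014; Neu, 2015). Pessimism toward a heavily weighted action without a self-loop was used by Luo et al. (2023).

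## 2 Preliminaries and Complexity Measures

Let $K\ge2$, let $\Delta_K$ be the probability simplex, and let $e_k$ be its $k$-th vertex. Inequalities between vectors or matrices are entrywise. A *graph law* is any distribution $\mathcal G$ on $\{0,1\}^{K\times K}$, and $G$ denotes its mean.

**Definition 2.1 (Protocol).** In each round $t\in[T]$:

1. The adversary chooses $\ell_t\in[0,1]^K$, possibly depending on everything in earlier rounds.
2. The learner draws an action $I_t$ from a distribution $\pi_t$.
3. A graph $A_t\sim\mathcal G$ is drawn independently of everything so far.
4. The learner observes $(j,\ell_{t,j})$ for each $j$ with $X_{t,j}:=(A_t)_{I_t,j}=1$, and nothing else.

The regret is $\mathrm{Reg}_T=\sum_t\ell_{t,I_t}-\min_k\sum_t\ell_{t,k}$. We write $\mathbb E_{t-1}$ for expectation given $\ell_t$ and all earlier rounds, and call quantities determined by these *predictable*. The observation probabilities are

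$$P_{t,j}=\mathbb E_{t-1}X_{t,j}=(G^\top\pi_t)_j .$$

For $y\in\Delta_K$, the entry $(Gy)_i$ is the probability that action $i$ reveals a target drawn from $y$. Let $(Gy)_{(2)}$ be the second smallest entry, counted with multiplicity, and set

$$
a(y)=y^\top Gy+(Gy)_{(2)},\qquad b(y)=\|Gy\|_\infty .
$$

**Definition 2.2 (Complexity).** With the convention $1/0=\infty$,

$$
\Phi=\max_{y\in\Delta_K}\min\left\{T,\ \sqrt{\frac{T}{a(y)}},\ \Big(\frac{T^2}{b(y)}\Big)^{1/3}\right\},
$$

$$
\Phi^+=\max_{y\in\Delta_K}\min\left\{T,\ \sqrt{\frac{T}{a(y)}},\ \max\Big\{\Big(\frac{T^2}{b(y)}\Big)^{1/3},\frac{K}{b(y)}\Big\}\right\}.
$$

**Remark:** Think of $y$ as a prior on the best action. The rate $y^\top Gy$ measures what is learned by playing the candidates themselves, and $b(y)$ measures what is learned by playing the most informative action. The term $(Gy)_{(2)}$ matters only for concentrated $y$, since it is at most $2y^\top Gy$ when $\|y\|_\infty\le1/2$. The term $K/b(y)$ is the cost of finding the informative action.

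Since $a\le2$ and $b\le1$, we have $\Phi\ge\sqrt{T/2}$. Every $y$ satisfies $\min\{T,\sqrt{T/a(y)}\}\le\Phi$ or $b(y)\ge T^2/\Phi^3$. Hence

$$
\Phi\le\Phi^+\le\min\big\{T,\max\{\Phi,K\Phi^3/T^2\}\big\}\le K^{1/3}\Phi, \tag{2}
$$

where the last step uses $\min\{T,x\}\le T^{2/3}x^{1/3}$.

## 3 Fade-Hedge for Stochastic Feedback Graphs

The algorithm has three parts: a loss estimator, an exploration rule and a restart rule. It runs in epochs, each with a guess $R\in[\sqrt T,T/2]$ for the complexity and with parameters

$$\gamma=1/R,\qquad \eta=\gamma/24,\qquad \rho=R/T .$$

In Sections 3.1 and 3.2, $t$ counts the rounds of one epoch's main loop.

### 3.1 Faded observations for loss estimation

For each action we store a faded loss $g_{t,j}$ and a staleness $s_{t,j}$. They start at $g_{1,j}=0$ and $s_{1,j}=1$ and evolve as

$$
g_{t+1,j}=(1-\gamma)\big(X_{t,j}\ell_{t,j}+(1-X_{t,j})g_{t,j}\big),\qquad
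s_{t+1,j}=\gamma+(1-\gamma)(1-X_{t,j})s_{t,j}. \tag{3}
$$

If $j$ was last observed $\tau$ rounds ago, then $g_{t,j}$ is that loss times $(1-\gamma)^\tau$, and $s_{t,j}=1-(1-\gamma)^\tau$. The interval $[g_{t,j},g_{t,j}+s_{t,j}]$ lies in $[0,1]$. It need not contain $\ell_{t,j}$, but its endpoints bound the losses on average over time.

Starting from uniform $p_1$, we run Hedge on a point of this interval:

$$
\tilde\ell_{t,j}=g_{t,j}+p_{t,j}s_{t,j},\qquad p_{t+1,j}\propto p_{t,j}e^{-\eta\tilde\ell_{t,j}}. \tag{4}
$$

This estimate is optimistic for actions of small weight and pessimistic for an action of weight near one.

Given an exploration map $u(\cdot)$ with values in $\Delta_K$, we set $u_1=u(p_1)$ and

$$
\pi_t=(1-\rho)p_t+\rho u_t,\qquad u_{t+1}=e^{-\gamma/4}u_t+(1-e^{-\gamma/4})\,u(p_{t+1}). \tag{5}
$$

The moving average keeps the observation probabilities from dropping quickly. Define

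$$
S_n=\sum_{t=1}^n\sum_{j=1}^K p_{t,j}(1-p_{t,j})s_{t,j},\qquad
V(p,u)=\sum_{j=1}^K\frac{p_j(1-p_j)}{\big(G^\top((1-\rho)p+\rho u)\big)_j+\gamma/4}.
$$

**Lemma 3.1.** *Let $L>0$. With probability at least $1-(K+1)e^{-L}$, for all rounds $n$ of the loop and all $k\in[K]$,*

$$
\sum_{t=1}^n\langle p_t-e_k,\ell_t\rangle\le\frac{\ln K}{\eta}+\frac{\eta n}{8}+\frac{8L}{\gamma}+S_n, \tag{6}
$$

$$
S_n\le4\gamma\sum_{t=1}^nV(p_t,u_t)+\frac{32(1+L)}{\gamma}. \tag{7}
$$

**Remark:** The learner can compute the right-hand side of (6) without knowing $G$. This is what allows it to tune $R$.

### 3.2 Proportional fairness for exploration

Let $H\ge0$ be an estimate of $G$, and let $J$ be its set of nonzero columns. We explore with the proportionally fair allocation (Kelly, 1997)

$$
u(p)\in\operatorname*{argmax}_{u\in\Delta_K}\ \sum_{j\in J}p_j\ln(H^\top u)_j, \tag{8}
$$

taking $u(p)$ uniform if $J$ is empty. This concave program is the only nontrivial computation in a round.

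**Lemma 3.2.** *Suppose that $0\le H\le G$ and that every $y\in\Delta_K$ satisfies*

$$
a(y)\ge\frac{T}{R^2}\qquad\text{or}\qquad\|Hy\|_\infty\ge\frac{T^2}{8R^3}. \tag{9}
$$

*Then $V(p_t,u_t)\le32\log_2(8T)\,R^2/T$ in every round.*

**Remark:** The first alternative in (9) involves the true matrix. The algorithm thus benefits from edges too rare to appear in $H$.

### 3.3 The restart rule and Fade-Hedge

---

**Algorithm 1: Fade-Hedge**

**Input:** $K$, $T$ and $\delta\in(0,1)$. Set $L=\ln(4K^2T/\delta)$.

For $R=\sqrt T,\,2\sqrt T,\,4\sqrt T,\dots$, until $T$ rounds have been played in total:

1. If $R>T/2$, play action 1 in all remaining rounds.
2. *Probing.* If $R<K$, set $H=0$. Otherwise play each action $m=\lceil8LR/K\rceil$ times. Let $N_{ij}$ count how often $i$ revealed $j$ in these plays, and set $H_{ij}=\max\{N_{ij}-L,0\}/(2m)$.
3. Initialize $g_1,s_1,p_1,u_1$ as in Section 3.1, using the map (8).
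4. *Main loop.* For $t=1,2,\dots$, play $I_t\sim\pi_t$ and apply (3)–(5). End the epoch as soon as $S_t>256LR$.

---

**Theorem 3.3.** *For every graph law, every $T$ and every adaptive adversary, with probability at least $1-\delta$, Fade-Hedge satisfies*

$$
\mathrm{Reg}_T\le1200\,\Phi^+\ln(4K^2T/\delta).
$$

*If $G$ is known and Step 2 is replaced by $H=G$, the same bound holds with $\Phi$ in place of $\Phi^+$.*

**Remark:** By (2), $\Phi^+=\Phi$ whenever $\Phi\le T/\sqrt K$. If the learner always sees its own loss, then $a(y)\ge1/K$ and $\Phi\le\sqrt{KT}$. In that case $\Phi^+=\Phi$ for every law once $T\ge K^2$. Taking $\delta=1/(2T)$ gives bounds in expectation.

## 4 Lower Bounds

The first lower bound applies to each law separately.

**Theorem 4.1.** *For every graph law, every $T$ and every learner, there is an i.i.d. loss sequence with $\mathbb E\,\mathrm{Reg}_T\ge\Phi/64$. This holds even if the learner knows the law and sees all of $A_t$ after round $t$.*

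**Remark:** When $\Phi\le T/\sqrt K$, knowing the law or seeing the graphs can therefore improve on Fade-Hedge by at most a logarithmic factor. For a known law, correlations between edges change the minimax regret by at most a logarithmic factor.

The second lower bound shows that the search cost in $\Phi^+$ is necessary.

**Theorem 4.2.** *Let $K\ge3$ and $\theta\in(0,1]$. There are laws $\mathcal G_3,\dots,\mathcal G_K$ with independent edges, identical up to relabeling, for which $\Phi\le(2T^2/\theta)^{1/3}$. For every learner in Definition 2.1 that is not told the law, one of these laws and some oblivious adversary give*

$$
\mathbb E\,\mathrm{Reg}_T\ge\tfrac1{96}\max\big\{\Phi,\min\{T,2K/\theta\}\big\}\ge\Phi^+/96 .
$$

**Remark:** For $T\ge K$ and $\theta=K/T$, an informed learner has regret $\widetilde O(T/K^{1/3})$, while an uninformed one has regret $\Omega(T)$. This matches the factor $K^{1/3}$ in (2).

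## 5 Conclusion and future work

The minimax regret of a stochastic feedback graph is determined, up to one logarithm, by the two rates $a(y)$ and $b(y)$. Hedge on faded observations attains it without knowing the law, apart from a search cost that is unavoidable in general. It would be interesting to find the exact logarithmic factor, and to apply the estimator to other problems whose observation probabilities are unknown but change slowly.

## Appendix A: Representative Graph Laws

We use the theorem of Motzkin and Straus (1965). If $A$ is a symmetric $0/1$ matrix with unit diagonal and independence number $\alpha$, then $z^\top Az\ge\|z\|_1^2/\alpha$ for all $z\ge0$. For a directed graph with all self-loops, applying it to $\max\{A,A^\top\}\le A+A^\top$ gives

$$z^\top Az\ge\|z\|_1^2/(2\alpha). \tag{10}$$

**Thresholded graphs.** Suppose every vertex has an in-neighbor in the graph $\{G_{ij}\ge\varepsilon\}$. Split the vertices into those with a self-loop ($C_1$), the loopless ones observed by all other vertices ($C_2$), and the rest ($C_3$). By definition, $d_\varepsilon$ vertices dominate $C_3$. Any $y$ gives mass at least $1/3$ to one of the classes.

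- If it is $C_1$, then (10) gives $a(y)\ge\varepsilon/(18\alpha_\varepsilon)$.
- If it is $C_2$, then $(Gy)_i\ge\varepsilon\,y(C_2\setminus\{i\})\ge\varepsilon/6$ for all but at most one $i$, so $a(y)\ge\varepsilon/6$.
- If it is $C_3$, then some dominating vertex gives $b(y)\ge\varepsilon/(3d_\varepsilon)$.

Therefore

$$
\Phi^+\le\max\Big\{\sqrt{18\alpha_\varepsilon T/\varepsilon},\ (3d_\varepsilon T^2/\varepsilon)^{1/3},\ 3d_\varepsilon K/\varepsilon\Big\}.
$$

In the strongly observable case $C_3$ is empty and only the first term remains. Otherwise the middle term dominates up to a constant once $T\ge K^3/\varepsilon$. This recovers both rates in (1).

**A polynomial improvement.** Let $K=k+k^2$ with $k\ge2$, and let all self-loops have probability one. The first $k$ actions have no other edges, and the remaining $k^2$ reveal one another with probability $1/k$. Every thresholded graph is strongly observable and has $\alpha_\varepsilon/\varepsilon\ge K$, so (1) gives $\sqrt{KT}$. If $y$ has mass $\mu$ on the first group, then $y^\top Gy\ge(\mu^2+(1-\mu)^2)/k\ge1/(2k)$. Hence $\Phi^+\le\sqrt{2kT}\le\sqrt2\,K^{1/4}\sqrt T$.

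**Unreliable bandit feedback.** Let $G=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_K)$ with positive diagonal, and let $\sigma=\sum_j1/\varepsilon_j$. Cauchy–Schwarz gives $y^\top Gy\ge1/\sigma$. The choice $y_j=1/(\sigma\varepsilon_j)$ has $a(y)=2/\sigma$ and $b(y)=1/\sigma$. So $\Phi$ and $\Phi^+$ are both of order $\min\{T,\sqrt{\sigma T}\}$, whereas (1) gives $\sqrt{KT/\min_j\varepsilon_j}$.

**Hidden graphs with small independence number.** If every realized graph has all self-loops, taking expectations in (10) gives

$$\Phi^+\le\sqrt{2T/\mathbb E[1/\alpha(A_1)]}\le\sqrt{2T\,\mathbb E[\alpha(A_1)]}.$$

Thus the $\Omega(\sqrt{KT})$ barrier of Cohen et al. (2016) disappears when the hidden graphs are i.i.d. and independent of the current losses.

## Appendix B: Limitations

The graph law must be fixed over time, and the algorithm uses the horizon $T$. The upper and lower bounds differ by a factor $O(\log(KT))$. When $\Phi^+$ is much larger than $\Phi$, we prove that $\Phi^+$ is necessary for the family in Theorem 4.2, but not for the relabelings of every law.

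## Appendix C: Analysis

### C.1 Supporting Lemmas

We use three standard facts.

- *Hedge* (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any $\tilde\ell_t\in[0,1]^K$, the weights in (4) satisfy $\sum_{t\le n}\langle p_t-e_k,\tilde\ell_t\rangle\le(\ln K)/\eta+\eta n/8$.
- *Hoeffding–Azuma* (ibid., Lemma A.7). A sum of $T$ martingale differences, each in a predictable interval of length one, exceeds $\sqrt{TL/2}$ with probability at most $e^{-L}$.
- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

The next two lemmas share the following setting. Let $\gamma\in(0,1]$, let $X_{t,j}\in\{0,1\}$, and let $P_{t,j}=\mathbb E_{t-1}X_{t,j}$. No independence across $j$ is assumed. Let $c_{t,j}\ge0$ be predictable, and suppose that

$$
\sum_jc_{t,j}\le2,\qquad c_{t+1,j}\le e^{\gamma/4}c_{t,j},\qquad P_{t+1,j}\ge e^{-\gamma/4}P_{t,j}. \tag{11}
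$$

Put $w_{t,j}=c_{t,j}/(P_{t,j}+\gamma/4)$. Then $\sum_jw_{t,j}\le8/\gamma$ and $w_{t+1,j}\le e^{\gamma/2}w_{t,j}$. Since $(1+\gamma/2)(1-\gamma)\le e^{-\gamma/2}$,

$$
(1+\gamma/2)(1-\gamma)\,w_{t+1,j}\le w_{t,j}. \tag{12}
$$

**Lemma C.1.** *Let $x_{t,j}\in[0,1]$ be predictable. Define its faded version by $v_{1,j}=0$ and $v_{t+1,j}=(1-\gamma)\big(X_{t,j}x_{t,j}+(1-X_{t,j})v_{t,j}\big)$. Under (11), with probability at least $1-e^{-L}$, for all $n$,*

$$\sum_{t\le n}\sum_jc_{t,j}(v_{t,j}-x_{t,j})\le8L/\gamma .$$

*Proof.* Fix $j$ and drop it from the notation. Let $U_0=0$ and $U_t=w_t\big(v_t+X_t(x_t-v_t)\big)\ge0$. We have $(1+\gamma/2)w_tv_t\le U_{t-1}$, by (12) for $t\ge2$ and by $v_1=0$ for $t=1$. Therefore

$$U_t-U_{t-1}\le w_t\big(X_t(x_t-v_t)-\tfrac\gamma2v_t\big).$$

Adding $c_t(v_t-x_t)=w_t(P_t+\gamma/4)(v_t-x_t)$ to both sides gives

$$c_t(v_t-x_t)+U_t-U_{t-1}\le w_t\big((X_t-P_t)(x_t-v_t)-\tfrac\gamma4(x_t+v_t)\big).$$

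Define $Y_t=\sum_jw_{t,j}X_{t,j}(x_{t,j}-v_{t,j})$ and $W_t=\sum_jw_{t,j}(x_{t,j}+v_{t,j})$. Summing over $t$ and $j$ and using $U_n\ge0$,

$$
\sum_{t\le n}\sum_jc_{t,j}(v_{t,j}-x_{t,j})\le M_n:=\sum_{t\le n}\big(Y_t-\mathbb E_{t-1}Y_t-\tfrac\gamma4W_t\big).
$$

We have $|Y_t|\le8/\gamma$. Cauchy–Schwarz with weights $c_{t,j}$, together with $(x-v)^2\le x+v$ on $[0,1]^2$, gives

$$
\mathbb E_{t-1}Y_t^2\le2\sum_j\frac{c_{t,j}P_{t,j}(x_{t,j}-v_{t,j})^2}{(P_{t,j}+\gamma/4)^2}\le2W_t .
$$

Let $\lambda=\gamma/8$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E_{t-1}e^{\lambda Y_t}\le\exp\big(\lambda\mathbb E_{t-1}Y_t+\lambda\tfrac\gamma4W_t\big).$$

So $e^{\lambda M_n}$ is a supermartingale, and Ville's inequality finishes the proof. ∎

**Lemma C.2.** *Let $s_{t,j}$ follow (3). Under (11), with probability at least $1-e^{-L}$, for all $n$,*

$$\sum_{t\le n}\sum_jc_{t,j}s_{t,j}\le4\gamma\sum_{t\le n}\sum_jw_{t,j}+\frac{32(1+L)}{\gamma}.$$

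*Proof.* Fix $j$, and let $U_0=2w_1$ and $U_t=w_t(1-X_t)s_t\ge0$. We have $(1+\gamma/2)w_ts_t\le2\gamma w_t+U_{t-1}$, by (3) and (12) for $t\ge2$ and by the choice of $U_0$ for $t=1$. Subtracting $U_t$ gives

$$w_ts_t(X_t+\gamma/2)\le2\gamma w_t+U_{t-1}-U_t.$$

Hence $Z_t=\sum_jw_{t,j}s_{t,j}(X_{t,j}+\gamma/4)$ satisfies

$$
\sum_{t\le n}Z_t\le2\gamma\sum_{t\le n}\sum_jw_{t,j}+16/\gamma. \tag{13}
$$

Moreover $0\le Z_t\le16/\gamma$ and $\mathbb E_{t-1}Z_t=\sum_jc_{t,j}s_{t,j}$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\frac{\gamma}{16}\sum_{t\le n}(\frac12\mathbb E_{t-1}Z_t-Z_t)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$, for all $n$,

$$\sum_{t\le n}\mathbb E_{t-1}Z_t\le2\sum_{t\le n}Z_t+32L/\gamma .$$

Substituting (13) proves the claim. ∎

Both lemmas remain valid for processes that end at a stopping time, by stopping the supermartingales there.

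### C.2 Proof of Lemma 3.1

Since $\tilde\ell_t\in[0,1]^K$ and $1-p_{t,j}=\sum_{i\ne j}p_{t,i}$,

$$
\frac{p_{t+1,j}}{p_{t,j}},\ \frac{1-p_{t+1,j}}{1-p_{t,j}}\in[e^{-\eta},e^{\eta}]. \tag{14}
$$

With (5), this gives $\pi_{t+1}\ge e^{-\gamma/4}\pi_t$. As $P_t=G^\top\pi_t$, the last condition in (11) holds.

Fix $k$ and choose

$$
(c_{t,j},x_{t,j})=\begin{cases}(p_{t,j},\ 1-\ell_{t,j}),&j\ne k,\\ (1-p_{t,k},\ \ell_{t,k}),&j=k.\end{cases}
$$

These weights sum to $2(1-p_{t,k})$ and satisfy (11) by (14).

Fading is linear. The faded version of $\ell_{t,j}$ is $g_{t,j}$, and that of the constant $1$ is $1-s_{t,j}$. So $v_{t,j}-x_{t,j}=\ell_{t,j}-g_{t,j}-s_{t,j}$ for $j\ne k$, and $v_{t,k}-x_{t,k}=g_{t,k}-\ell_{t,k}$. Omitting the index $t$,

$$
\begin{aligned}
\langle p-e_k,\ell-\tilde\ell\rangle
&=\sum_{j\ne k}p_j(\ell_j-g_j-p_js_j)+(1-p_k)(g_k+p_ks_k-\ell_k)\\
&=\sum_jc_j(v_j-x_j)+\sum_jp_j(1-p_j)s_j .
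\end{aligned}
$$

Summing over $t$, applying Lemma C.1 and adding the Hedge bound proves (6) for this $k$.

For (7), apply Lemma C.2 with $c_{t,j}=p_{t,j}(1-p_{t,j})$. These weights sum to at most one and grow by a factor of at most $e^{2\eta}\le e^{\gamma/4}$ per round. They give $\sum_jw_{t,j}=V(p_t,u_t)$. A union bound over the $K+1$ events completes the proof. ∎

### C.3 Proof of Lemma 3.2

Let $V^*=16\log_2(8T)R^2/T$. We first show that $V(p,u(p))\le V^*$ for every $p$ with positive entries.

Write $u=u(p)$. The objective in (8) is finite at the uniform distribution, so $(H^\top u)_j>0$ for $j\in J$. Its derivative at $u$ in the direction $e_i-u$ is nonpositive, which gives

$$
\sum_{j\in J}\frac{p_jH_{ij}}{(H^\top u)_j}\le1\qquad\text{for all }i. \tag{15}
$$

Let $D_j$ be the $j$-th denominator in $V(p,u)$. It lies in $[1/(2T),2]$. Hence the sets $\{j:\theta<D_j\le2\theta\}$, for $\theta=1,\frac12,\frac14,\dots$, partition $[K]$ into at most $\log_2(8T)$ nonempty parts.

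Fix one such part $B$, with its $\theta$. Let $V_B>0$ be its contribution to $V(p,u)$, and let $y$ be $p$ conditioned on $B$. Since $\sum_jp_j(1-p_j)\le1-\|p\|_\infty^2$,

$$
\theta V_B\le\min\{p(B),\ 2(1-\|p\|_\infty)\}. \tag{16}
$$

*Bounding $a(y)$.* Since $\rho\le1/2$, we have $(G^\top p)_j\le4\theta$ on $B$, and so $p^\top Gy\le4\theta$. Using $y\le p/p(B)$ and (16),

$$y^\top Gy\le4\theta/p(B)\le4/V_B .$$

All entries of $Gy$ but one are at least $(Gy)_{(2)}$, so $p^\top Gy\ge(1-\|p\|_\infty)(Gy)_{(2)}$. By (16), $(Gy)_{(2)}\le8/V_B$. Thus $a(y)\le12/V_B$.

*Bounding $\|Hy\|_\infty$.* Since $H\le G$, we have $(H^\top u)_j\le2\theta/\rho$ on $B$. By (15) and (16), for every $i$,

$$
(Hy)_i=\frac1{p(B)}\sum_{j\in B\cap J}p_jH_{ij}\le\frac{2\theta}{\rho\,p(B)}\le\frac{2T}{RV_B}.
$$

The first alternative in (9) now gives $V_B\le12R^2/T$, and the second gives $V_B\le16R^2/T$. Summing over the parts yields $V(p,u(p))\le V^*$.

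It remains to handle the moving average. By (14), $V(p_{t+1},u_t)\le e^{3\eta}V(p_t,u_t)$, and $3\eta=\gamma/8$. Put $z=e^{-\gamma/8}$. Since $V$ is convex in its second argument,

$$
V(p_{t+1},u_{t+1})\le z^2V(p_{t+1},u_t)+(1-z^2)V^*\le zV(p_t,u_t)+(1-z^2)V^*.
$$

We have $V(p_1,u_1)\le V^*$ and $2z+1-z^2\le2$. Induction gives $V(p_t,u_t)\le2V^*$ for all $t$. ∎

### C.4 Proof of Theorem 3.3

**The good event.** Condition on the history at the start of an epoch with $R\le T/2$. If probing takes place and is completed, $N_{ij}$ is binomial with parameters $m$ and $G_{ij}$. Thus $\mathbb Ee^{N_{ij}}\le e^{2mG_{ij}}$ and $\mathbb Ee^{-N_{ij}}\le e^{-mG_{ij}/2}$. By Markov's inequality, except with probability $2K^2e^{-L}$, all pairs satisfy $mG_{ij}/2-L\le N_{ij}\le2mG_{ij}+L$. This implies

$$
G_{ij}/4-L/m\le H_{ij}\le G_{ij}. \tag{17}
$$

We apply Lemma 3.1 conditionally on the history at the start of each main loop. We also apply Hoeffding–Azuma once over the whole horizon, taking $\pi_t$ to be a point mass in deterministic rounds:

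$$
\sum_{t=1}^T\big(\ell_{t,I_t}-\langle\pi_t,\ell_t\rangle\big)\le\sqrt{TL/2}\le L\Phi. \tag{18}
$$

There are at most $T$ epochs. The total failure probability is at most $\big(T(2K^2+K+1)+1\big)e^{-L}\le\delta$. Assume from now on that no failure occurs.

**The cost of an epoch.** Fix $k$. We claim that an epoch with guess $R$ contributes at most $288LR$ to $\sum_t\langle\pi_t-e_k,\ell_t\rangle$. This is immediate if $R>T/2$. Otherwise:

- Probing occurs only if $R\ge K$, and takes $Km\le8LR+K\le9LR$ rounds.
- Replacing $\pi_t$ by $p_t$ in the main loop costs at most $\rho T=R$.
- The stopping rule keeps $S_n\le256LR+1$, because each round adds at most one.

Using $\ln K\le L/2$ and $R\ge\sqrt T$, the right-hand side of (6) is at most $12LR+R+8LR+256LR+1$. The total is at most $285LR+2R+1\le288LR$.

**An epoch with $R\ge\Phi^+$ is the last.** This is clear if $R>T/2$ or if the horizon ends during probing. Otherwise $\Phi^+\le R<T$, so every $y$ satisfies

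$$a(y)\ge T/R^2\qquad\text{or}\qquad b(y)\ge\max\{T^2/R^3,\ K/R\}.$$

In the second case $R\ge K$, because $b(y)\le1$, and so probing took place. Then $L/m\le K/(8R)\le b(y)/8$, and (17) gives

$$\|Hy\|_\infty\ge b(y)/4-L/m\ge b(y)/8\ge T^2/(8R^3).$$

Thus (9) holds, and $0\le H\le G$ whether or not probing took place. By Lemma 3.2, (7) and $\log_2(8T)\le\frac32L$,

$$S_n\le128\log_2(8T)R+32(1+L)R\le256LR$$

in every round. The epoch is therefore never ended early.

**Conclusion.** The first guess is $\sqrt T\le2\Phi^+$, and a guess is doubled only if it is below $\Phi^+$. So all guesses are at most $2\Phi^+$, and they sum to at most $4\Phi^+$. With (18), the regret is at most $(4\cdot288+1)L\Phi^+\le1200L\Phi^+$.

If $H=G$, condition (9) holds as soon as $\Phi\le R\le T/2$. The same argument then gives the bound with $\Phi$. ∎

### C.5 Proof of Theorem 4.1

Let $y$ attain the maximum defining $\Phi$, and put $r=\Phi/T\in(0,1]$. Then $a(y)\le1/(r^2T)$ and $b(y)\le1/(r^3T)$.

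Let $Q=\{i:(Gy)_i\le2a(y)\}$. We have $|Q|\ge2$ because $(Gy)_{(2)}\le a(y)$. We have $y(Q)\ge1/2$ by Markov's inequality, because $y^\top Gy\le a(y)$.

In the base environment, the losses in $Q$ are independent Bernoulli$(1/2)$ variables and all other losses equal $1$. Let $\mathbb E_0$ denote expectation there. Let $n_i$ count the plays of $i$, and let $o_j$ count the observations of $j$.

If $\sum_{i\notin Q}\mathbb E_0n_i>rT$, the expected regret exceeds $\Phi/2$ and we are done. Otherwise, since $A_t$ is independent of $I_t$,

$$
\sum_jy_j\,\mathbb E_0o_j=\sum_i(Gy)_i\,\mathbb E_0n_i\le2a(y)T+b(y)rT\le3/r^2 .
$$

So some $j\in Q$ has $\mathbb E_0o_j\le6/r^2$.

Let $\epsilon=r/16$, and define two further environments by changing the mean loss of $j$ to $1/2\pm\epsilon$. One observation of $j$ contributes $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$ to the Kullback–Leibler divergence of the base environment relative to either of them. The graphs and all other observations contribute nothing. By the chain rule, the divergence between transcripts is at most $24\epsilon^2/r^2=3/32$. By Pinsker's inequality, the total variation distance is less than $1/4$.

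In the $+$ environment, each play of $j$ costs $\epsilon$ in expectation relative to another action of $Q$, which is optimal. In the $-$ environment, each play of an action other than $j$ costs at least $\epsilon$. The two expected regrets therefore sum to at least

$$
\epsilon\big(\mathbb E_+n_j+T-\mathbb E_-n_j\big)\ge\epsilon T/2 .
$$

One of them is at least $\epsilon T/4=\Phi/64$. ∎

### C.6 Proof of Theorem 4.2

In $\mathcal G_k$, action $1$ always reveals actions $3,\dots,K$. The edges $(k,1)$ and $(k,2)$ appear independently with probability $\theta$ each, and there are no other edges. Every $y$ has

$$b(y)\ge\max\{\theta(y_1+y_2),\ 1-y_1-y_2\}\ge\theta/2.$$

Hence $\Phi\le(2T^2/\theta)^{1/3}$ and $\Phi^+\le\max\{\Phi,\min\{T,2K/\theta\}\}$. By Theorem 4.1, it suffices to force regret $\min\{T,2K/\theta\}/96$.

Draw $k$ uniformly from $\{3,\dots,K\}$ and, independently, $i^*$ uniformly from $\{1,2\}$. In every round, action $i^*$ has loss $0$ and all others have loss $1$. Let $I'_1,I'_2,\dots$ be the actions the learner would play if the losses of actions $1$ and $2$ were never revealed. This sequence depends only on the learner's internal randomness.

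Let $n=\min\{T,\lceil(K-2)/(4\theta)\rceil\}$. Let $\mathcal E$ be the event that no round $t<n$ has both $I'_t=k$ and one of the two random edges present. A union bound gives

$$\Pr(\mathcal E^c)\le\frac{2\theta(n-1)}{K-2}\le\frac12.$$

On $\mathcal E$, we have $I_t=I'_t$ for all $t\le n$. The index $i^*$ is independent of $(\mathcal E,I'_1,I'_2,\dots)$, so each of these plays has conditional expected loss at least $1/2$. Since $K-2\ge K/3$, the expected regret is at least

$$n/4\ge\min\{T,2K/\theta\}/96.$$

Some fixed pair $(k,i^*)$ attains at least this average. ∎
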